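# A Little Perfection Is Hard: Lower Bounds for Negotiation in Mean-payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brice, Raskin and van den Bogaard characterized the Nash equilibria of a mean-payoff game by the first iterate of their negotiation function, and its subgame-perfect equilibria by the limit of the iterates. For both notions, constrained existence is now known to be NP-complete. We show that the levels in between are EXPTIME-hard. With $k$ written in binary, comparing the $k$-th iterate with a constant is EXPTIME-hard for two players and weights from a fixed finite set. For profiles that remain Nash equilibria after at most $k$ deviations, again with $k$ in binary, constrained existence is EXPTIME-complete, already for two players and weights in $\{0,1\}$. Finally, whether two states receive the same value at every iteration is undecidable with three players, and decidable with two.

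## 1 Introduction

A Nash equilibrium (NE) asks the players to be rational as long as nobody has deviated. A subgame-perfect equilibrium (SPE) asks them to be rational however many deviations have occurred. For mean-payoff games on finite graphs, Brice, Raskin and van den Bogaard [3] connected the two notions by the *negotiation sequence* $\lambda_k=\mathrm{nego}^k(\lambda_0)$. Each $\lambda_k$ labels the states with the payoff that their owner requires after $k$ rounds of reasoning about the rationality of the others. The labelling $\lambda_1$ describes the NE outcomes, and the limit describes the SPE outcomes.

The sequence may never reach its limit, so the algorithm of [3] computes that limit directly, by linear algebra. It is natural to expect the same methods to describe the finite levels too, since the sequence is non-decreasing and is generated by a monotone piecewise affine map. That would give algorithms for equilibria that only have to survive a bounded number of mistakes. In this paper, we show that no efficient extension of this kind exists, because the finite levels can carry out arbitrary computations.

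**Contributions.** Call a strategy profile *$k$-perfect* if it is an NE after every history that contains at most $k$ deviations. The outcomes of such profiles are described by a variant $(\kappa_k)$ of the negotiation sequence (Theorem 1). Our main construction makes both sequences follow, step by step, the run of a monotone network (Theorem 2). We obtain the following results.

- For two players, weights from a fixed finite set and $k$ in binary, it is EXPTIME-hard to distinguish $\lambda_k(v)=30$ from $\lambda_k(v)=31$ (Theorem 3).
- With $k$ in binary, constrained existence of $k$-perfect equilibria is EXPTIME-complete, even for two players and weights in $\{0,1\}$ (Corollary 1).
- For no $\gamma<1$ can a multitape Turing machine solve either problem in time $k^\gamma|G|^{O(1)}$ (Corollary 2). This bound is unconditional.
- For three players, it is undecidable whether $\lambda_k(v)=\lambda_k(w)$ for all $k$ (Theorem 4). Three players are necessary: with two, both sequences have a computable closed form (Theorem 5).

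**Related works.** The negotiation function [3] builds on a procedure of Flesch and Predtetchinski [8]. Constrained existence is NP-complete for pure NEs [16], for SPEs [4] and for weak SPEs [2]. The last paper introduces the weak negotiation function, which we use to define $(\kappa_k)$; a similar elimination of plays appears in [5]. An example in [3] shows that $(\lambda_k)$ need not be stationary. We know of no earlier lower bound beyond NP-hardness for its finite levels. The idea of measuring partial subgame perfection is due to Kalai and Neme [9], for repeated games.

The closest result in technique is that of Balaji et al. [1]: value iteration in Markov decision processes is EXPTIME-complete for a horizon in binary. Like them, we simulate a stack machine by iterating a monotone circuit. Our proof of Theorem 4 uses their normalization of sums into averages, and an offset trick that they attribute to Allender et al. Their circuits, however, add two variables. Two-player negotiation only provides minima, maxima and functions of one variable (see Appendix F), and its trajectories cannot decrease. Theorem 3 has to work under both restrictions.

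We also use the stack encoding of Siegelmann and Sontag [13] (see also [11]), and the familiar construction of a triangle wave by repeated folding, as in [15]. Our game gadgets are inspired by the counterexample of Solan and Vieille [14] and by Example 3 of [3]. Decidability questions for orbits of Bellman operators are studied in [17].

**Structure of the paper.** Section 2 gives the background. Section 3 characterizes $k$-perfect equilibria. Section 4 turns networks into games, and Section 5 shows how networks compute. Section 6 derives the complexity and decidability results. Detailed proofs are in the appendices.

## 2 Background

**Definition 1 (Mean-payoff game).** A *game* $G$ consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ in which every state has a successor, a partition $(V_i)_{i\in\Pi}$ of $V$, and weights $\pi:E\to\mathbb Q^\Pi$. Player $i$ *owns* the states of $V_i$. *Histories* and *plays* are the finite and infinite paths. The payoff of player $i$ in a play $\rho$ is
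$$\mu_i(\rho)=\liminf_{n\to\infty}\frac1n\sum_{m<n}\pi_i(\rho_m\rho_{m+1}).$$

We write $|G|$ for the size of the binary encoding of $G$. Strategies are deterministic and may use the whole history. From an initial state, a strategy profile $\bar\sigma$ generates one play, its *outcome*. The profile is an NE if no player can raise their payoff by changing only their own strategy.

**Definition 2 ($k$-perfect equilibrium).** A *deviation* from $\bar\sigma$ in a history $h_0\dots h_n$ is an index $m<n$ with $h_{m+1}\ne\bar\sigma(h_0\dots h_m)$. The profile $\bar\sigma$ is *$k$-perfect* if it induces an NE in the subgame after every history with at most $k$ deviations.

The $0$-perfect profiles are the NEs, and a profile is an SPE exactly when it is $k$-perfect for all $k$. The *constrained existence problem* takes a game, an initial state, an integer $k$ in binary and two vectors $\bar a,\bar b\in\mathbb Q^\Pi$. It asks whether some $k$-perfect equilibrium has an outcome $\rho$ with $\bar a\le\mu(\rho)\le\bar b$.

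**Definition 3 (Requirement, negotiation [3]).** A *requirement* is a map $\lambda:V\to\mathbb R\cup\{\pm\infty\}$. A play $\rho$ is *$\lambda$-consistent* if $\mu_i(\rho)\ge\lambda(v)$ whenever $\rho$ visits a state $v\in V_i$.

A profile $\bar\sigma_{-i}$ of the players other than $i$ is *$\lambda$-rational* if, for some strategy $\sigma_i$, the profile $(\bar\sigma_{-i},\sigma_i)$ generates a $\lambda$-consistent play after every history compatible with $\bar\sigma_{-i}$. For $v\in V_i$, and with $\inf\emptyset=+\infty$, set
$$\mathrm{nego}(\lambda)(v)=\inf_{\bar\sigma_{-i}\ \lambda\text{-rational from }v}\ \sup_{\sigma_i}\ \mu_i(\text{outcome of }\bar\sigma\text{ from }v).$$
The *negotiation sequence* is given by $\lambda_0\equiv-\infty$ and $\lambda_{k+1}=\mathrm{nego}(\lambda_k)$.

We use the following facts from [3]. The function $\mathrm{nego}$ is monotone, and $\lambda\le\mathrm{nego}(\lambda)$. The number $\lambda_1(v)$ is the value that the owner of $v$ can secure against all the other players. The NE outcomes are exactly the $\lambda_1$-consistent plays.

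Let $K\subseteq V$ induce a strongly connected subgraph with at least one edge. We write $P_K$ for the convex hull of the mean weight vectors of its simple cycles.

**Proposition 1 ([6]).** *The payoff vectors of the plays that stay in $K$ are exactly the coordinatewise minima of the finite non-empty subsets of $P_K$.*

A *support* from $w$ is a pair $(W,K)$ with $K\subseteq W\subseteq V$, where $K$ is as above and is reachable from $w$ by a path inside $W$. For a polytope $P\subseteq\mathbb R^\Pi$, we define
$$P[W,\lambda]=\{y\in P\mid y_j\ge\lambda(v)\text{ for all }j\text{ and }v\in W\cap V_j\},$$
$$\mathrm{opt}_{P,W,i}(\lambda)=\min\{y_i\mid y\in P[W,\lambda]\},\qquad\text{with }\min\emptyset=+\infty.$$

**Lemma 1.** *The payoff vectors of the $\lambda$-consistent plays from $w$ are the coordinatewise minima of the finite non-empty subsets of $P_K[W,\lambda]$, where $(W,K)$ ranges over the supports from $w$.*

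*Proof.* Given a consistent play, let $W$ be the set of states that it visits and $K$ the set of those that it visits infinitely often, and apply Proposition 1. Conversely, walk to $K$ inside $W$ and continue with the play given by Proposition 1. ∎

## 3 Link between negotiation and partial perfection

**Definition 4 (Weak negotiation [2]).** For $v\in V_i$, set
$$\mathrm{wnego}(\lambda)(v)=\max_{vw\in E}\ \inf\{\mu_i(\rho)\mid\rho\text{ is a }\lambda\text{-consistent play from }w\}.$$

By Lemma 1, the infimum equals $\min_{(W,K)}\mathrm{opt}_{P_K,W,i}(\lambda)$, and it is attained when it is finite. We define
$$\kappa_0=\lambda_1,\qquad \kappa_{k+1}=\max(\kappa_k,\mathrm{wnego}(\kappa_k)).$$
A $\lambda$-rational profile from $v$ offers a consistent play from every successor of $v$, so $\mathrm{wnego}\le\mathrm{nego}$. By induction, $\kappa_k\le\lambda_{k+1}$.

**Theorem 1 (App. A).** *A play is the outcome of a $k$-perfect equilibrium if and only if it is $\kappa_k$-consistent. The constrained existence problem is in EXPTIME.*

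**Example 1.** The two sequences differ in general. Consider the game of [3, Example 2], where ○ owns $a$ and □ owns $b$. The cycle $ab$ pays $(0,3)$. Player ○ can leave it for $(1,1)$, and player □ can leave it for $(2,2)$. There is no SPE, and $\lambda_4(a)=+\infty$. However, $\kappa_k(a)=\kappa_k(b)=2$ for all $k\ge1$, so $k$-perfect equilibria exist for every $k$.

## 4 Networks and negotiation

We write $x^+=\max(x,0)$ and $\mathrm{clip}(x)=\min(1,x^+)$.

**Definition 5 (Network).** A *network* is a finite set of *nodes*. Each node $z$ has:

- a *level* in $\mathbb Z/6\mathbb Z$;
- its own list of $n_z\in\{1,2\}$ *registers*, with $n_z=1$ if the level is even;
- a rational affine function $\varphi_z$ of its registers, non-decreasing in each of them, such that $|\varphi_z|\le4$ on $[0,1]^{n_z}$ and $\varphi_z(1,\dots,1)\ge0$.

Each register $r$ of level $\ell$ has a non-empty family $\mathcal C_r$ of non-empty sets of nodes of level $\ell-1$. The *run* of the network is defined by $x_0\equiv0$ and
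$$x_{t+1}(r)=\mathrm{clip}\Big(\max_{C\in\mathcal C_r}\min_{z\in C}\varphi_z(x_t)\Big).$$
The network is *unary* if every node has one register.

The run is non-decreasing in $t$. Before building the game, we add to each level a node with $\varphi\equiv1$ that reads the added node of the previous level. We put the added node of level $\ell-1$ in every set $C$ read at level $\ell$. The run of the old registers is unchanged, and now
$$x_{t+1}(r)=\max_{C\in\mathcal C_r}\min_{z\in C}\varphi_z(x_t)^+.\tag{1}$$

**Definition 6 (Game of a network).** The players form two teams, {○} and {□, ◇}, whose *captains* are ○ and □. At even levels the first team is *home* and the second is *away*. At odd levels the roles are reversed. The *bases* of the six levels are
$$(c_0,\dots,c_5)=(30,20,10,30,20,10).$$
We describe the states of level $\ell$. A label $(a,b)$ gives the weight $a$ to each home player and $b$ to each away player.

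*Registers.* Every register is a state. The first register of a node belongs to the home captain, and the second one, if any, to ◇.

*Selectors, filters and exits.* For each register $r$ and each $C\in\mathcal C_r$, the away captain owns a *selector* $s=s_{r,C}$ and an *exit* $e=e_{r,C}$. For each $z\in C$, the owner of $r$ owns a *filter* $f=f_{r,C,z}$. The edges are as follows.

| Edges | Label |
|---|---|
| $r\to s$, $\ s\to e$, $\ f\to$ first register of $z$ | $(0,0)$ |
| $s\to s$, $\ s\to f$, $\ f\to s$ | $(c_\ell,-c_\ell)$ |
| $e\to e$ | $(c_\ell+4,\,0)$ |

*Sinks.* Let $z$ be a node of level $\ell$, and let $y\in[0,1]^{n_z}$. The vector $\pi_z(y)$ gives:

- $c_\ell+y_1$ to the home captain;
- $c_\ell+y_{n_z}$ to ◇, if ◇ is a home player;
- $c_{\ell+1}+\varphi_z(y)$ to every away player.

The *sink* of $z$ consists of a *hub*, owned by ○, and of a state $q_a$, owned by □, for each non-zero $a\in\{0,1\}^{n_z}$. Each state of the sink has a self-loop of weight $\pi_z(0)$. The hub and $q_a$ are joined in both directions by edges of weight $\pi_z(a)$. Edges of weight zero lead from the first register of $z$ to the second one, if any, and from the last register to the hub.

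If the network is unary, then ◇ owns no state, and we remove that player.

**Theorem 2 (App. B).** *In the game of a network, every register $r$ of level $\ell$ satisfies, for all $t\ge0$,*
$$\kappa_t(r)=\lambda_{t+1}(r)=c_\ell+x_t(r).$$
*This number is also the least payoff of the owner of $r$ in a $t$-perfect equilibrium from $r$.*

Intuitively, the owner of $r$ chooses a set $C$, and the opponents choose a node $z\in C$ in whose sink to punish them. The punishment must respect the requirements of the registers of $z$, and the sink converts those requirements through $\varphi_z$.

The difficulty is that the opponents could walk past $z$ and punish in a more distant sink. The filters prevent this. At a filter, the player can secure $c_\ell$ by cycling, so sinks with a smaller base are unavailable. Sinks with a larger base are useless as punishments. The next sink with the same base lies a full turn away, and a full turn collects requirements that no sink can satisfy together.

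**Example 2.** Take a ring of six nodes, each reading the previous one. Let $\varphi(x)=(1+x)/2$ at level $0$ and $\varphi(x)=x$ elsewhere. From the register of level $0$, the least payoff of ○ in a $k$-perfect equilibrium is $31-2^{-\lfloor k/6\rfloor}$. The hierarchy of $k$-perfect outcomes is therefore infinite, already with two players.

## 5 Computing with networks

### 5.1 Circuits and machines

**Definition 7 (Circuit).** A *circuit* is a straight-line program whose gates are $\min$, $\max$, and non-decreasing rational affine functions of one variable. An *averaging circuit* may also use the gate $(x+x')/2$. A circuit is *tame* on an input if that input and all gate values lie in $[0,1]$.

**Lemma 2 (App. C).** *Let $F:\mathbb R^n\to\mathbb R^n$ be an averaging circuit whose one-variable gates satisfy $|\varphi|\le4$ on $[0,1]$ and $\varphi(1)\ge0$. In polynomial time, one can build an integer $D$ of polynomial magnitude and a network with $n$ input registers of level $0$, with the following property. If the input registers hold $y$ at time $t$ and $F$ is tame on $y$, then they hold $F(y)$ at time $t+D$. The network is unary if $F$ has no averaging gate.*

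A *stack machine* is a deterministic finite control with a fixed number of stacks over $\{0,1\}$, all initially empty. At every step it reads the top of each stack, or sees that it is empty, and then pushes on it, pops it or leaves it unchanged. Its accepting state is not initial and is never left.

**Lemma 3 (App. C).** *From a stack machine, one can build in polynomial time a vector $u_0\in\{-1,0,1\}^n$ and a circuit $\Phi$ with gates $\min$, $\max$, $x/2$, $2x$ and $x+b$ for $b\in\mathbb Z$, such that the vectors $u_t=\Phi^t(u_0)$ have the following properties.*

- *On $u_t$, all inputs and gates of $\Phi$ have values in $[-4,4]$.*
- *A coordinate $\mathsf o$ of $u_t$ is always $0$.*
- *A coordinate $\mathsf{acc}$ of $u_t$ is $1$ if the machine accepts within $t$ steps, and $0$ otherwise.*

### 5.2 Computing on top of a clock

The sequence $(u_t)$ is not monotone, so we add to all its coordinates a clock $A_t$ that grows linearly. Minima, maxima and shifts commute with this addition. Doubling does not: we must map $A_t+x$ to $A_t+2x$ for exponentially many values of $A_t$, and we can neither add nor subtract variables. The next lemma solves this by sorting two wires again and again, which folds their difference and preserves their sum. Let $\Delta(y)$ be the distance from $y$ to $16\mathbb Z$.

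**Lemma 4 (App. C).** *Let $m\ge5$ and $\theta\in\{\frac12,1\}$. A circuit of size $O(m)$ computes $y-\theta\Delta(y)$ and $y+\theta\Delta(y)$ for all $y\in[2^{m-1},2^m]$, with all gate values in $[0,2^{m+1}]$. Its gates are $\min$, $\max$, integer shifts, and multiplications by $0,\frac12,\frac32$ and $2$.*

After rescaling to $[0,1]$, the shifts become numbers with many digits. The last lemma produces them from finitely many gates.

**Lemma 5 (App. C).** *Let $b$ be an integer with $|b|<3^m$, and let $\eta=1/(2\cdot3^m)$. The shift $x\mapsto x+b\eta$ is a composition, computable in polynomial time, of $O(m)$ gates among*
$$\tfrac34x,\qquad \tfrac13\big(x+\tfrac a2\big)\ \ (a=0,1,2),\qquad 4x-\tfrac a2\ \ (a=0,1,2,3),\qquad x-\tfrac12 .$$
*This composition is tame whenever $x$ and $x+b\eta$ lie in $[0,\frac12]$.*

## 6 Conclusion: complexity and decidability

Combining these lemmas with Theorem 2 gives our main lower bound.

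**Theorem 3 (App. D).** *Given a stack machine and an integer $T\ge1$ in binary, one can build in polynomial time a two-player game, a state $v$ of player ○ and an integer $k$ such that*
$$\kappa_k(v)=\lambda_{k+1}(v)=\begin{cases}31&\text{if the machine accepts within }T\text{ steps,}\\30&\text{otherwise.}\end{cases}$$
*This number is the least payoff of ○ in a $k$-perfect equilibrium from $v$. All weights are multiples of $\frac1{12}$ in $[-30,34]$, and $k/T$ is polynomially bounded in the input size. In particular, distinguishing the two values is EXPTIME-hard when $k$ is written in binary.*

**Corollary 1 (App. D).** *With $k$ in binary, constrained existence of $k$-perfect equilibria is EXPTIME-complete, even for two players and weights in $\{0,1\}$.*

**Corollary 2 (App. D).** *Let $\gamma<1$. On two-player games, no multitape Turing machine decides in time $k^\gamma|G|^{O(1)}$ whether $\lambda_k(v)\le30$. The same holds for deciding whether some $k$-perfect equilibrium from $v$ gives the owner of $v$ at most $30$.*

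A third player makes averages available. The computation can then shrink geometrically towards the limit, and go on forever.

**Theorem 4 (App. E).** *Given a three-player game and two states $v,w$ of player ○, it is undecidable whether $\lambda_k(v)=\lambda_k(w)$ for all $k$. It is also undecidable whether, for all $k$, the least payoff of ○ in a $k$-perfect equilibrium is the same from $v$ and from $w$.*

With two players, the computation must eventually stop.

**Theorem 5 (App. F).** *In a two-player game, let $(\xi_k)$ be $(\lambda_{k+1})$ or $(\kappa_k)$, and let $\xi^*$ be its limit. One can compute $\xi^*$, integers $k_0\ge0$ and $p\ge1$, and rationals $q_v$ such that, for all $k\ge k_0$ and all states $v$:*

- *if $\xi^*(v)=+\infty$, then $\xi_k(v)=+\infty$;*
- *otherwise, $\xi^*(v)-\xi_{k+p}(v)=q_v\,(\xi^*(v)-\xi_k(v))$.*

*In particular, it is decidable whether $\xi_k(v)=\xi_k(w)$ for all $k$.*

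Thus the NP upper bounds known for NEs and SPEs do not extend to the levels between them, with $k$ in binary, unless NP = EXPTIME. Likewise, the limit of the negotiation sequence is computable for any number of players [3], but comparing its terms at all levels is decidable only up to two players.

## A Proof of Theorem 1

**Characterization.** We proceed by induction on $k$. The case $k=0$ is the characterization of NE outcomes.

Let $\bar\sigma$ have outcome $\rho$. A *branch* is a history $\rho_0\dots\rho_nw$ with $w\neq\rho_{n+1}$. The profile is $(k+1)$-perfect if and only if it is an NE and induces a $k$-perfect profile after each branch. Under the second condition, the best that the owner of $\rho_n$ can do after the branch is to follow the induced profile. Moreover, the profiles after different branches can be chosen independently. By the induction hypothesis, $\rho$ is therefore a $(k+1)$-perfect outcome if and only if the following holds:

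(∗) for every branch $\rho_0\dots\rho_nw$ with $\rho_n\in V_i$, some $\kappa_k$-consistent play from $w$ gives player $i$ at most $\mu_i(\rho)$.

If $\rho$ is $\kappa_{k+1}$-consistent, then (∗) holds, because finite infima in Definition 4 are attained. Conversely, a $(k+1)$-perfect outcome $\rho$ is a $k$-perfect outcome, hence is $\kappa_k$-consistent. Its own suffix then provides the play required in (∗) for the remaining successor $w=\rho_{n+1}$. So $\rho$ is $\kappa_{k+1}$-consistent.

**Algorithm.** We compute $\kappa_0$ by enumerating memoryless strategies in zero-sum mean-payoff games. Each later step enumerates the supports and computes $\mathrm{opt}_{P_K,W,i}$ by a linear program over the edge frequencies in $K$.

The current requirement occurs only on the right-hand side of these programs. Suppose that its finite values have a common denominator $N$. By Cramer's rule, each optimum has a denominator $NN'$, where $N'$ has $|G|^{O(1)}$ bits. So the common denominator gains $|G|^{O(1)}$ bits per step, and the finite values are bounded by the weights. We obtain $\kappa_k$ in time $(k+1)^{O(1)}2^{|G|^{O(1)}}$.

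By Lemma 1, the instance is positive if and only if some support $(W,K)$ from the initial state has the following property: for each player $i$, some $y\in P_K[W,\kappa_k]$ satisfies $y\ge\bar a$ and $y_i\le b_i$. This is again checked by linear programming. ∎

## B Proof of Theorem 2

We first record four properties of the sink of a node $z$ of level $\ell$. Since $\pi_z$ is affine, the polytope of that sink is $\pi_z([0,1]^{n_z})$, and Proposition 1 gives the first three.

- **(S1)** For every $y\in[0,1]^{n_z}$, some play from the hub has payoff vector $\pi_z(y)$.
- **(S2)** If a play in the sink gives the owner of the $m$-th register at least $c_\ell+y_m$ for each $m$, then it gives every away player at least $c_{\ell+1}+\varphi_z(y)$.
- **(S3)** In the sink, the payoffs of home players are within $4$ of $c_\ell$, and those of away players are within $4$ of $c_{\ell+1}$.
- **(S4)** If all players but one always take self-loops, the payoff vector is $\pi_z(0)$. This is the least possible payoff in the sink for every player.

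For (S4), note that every edge of the sink that is not a self-loop leads to a state of another player.

We define two requirements as follows, where $\ell$ is the level of the state.

| State | $\alpha_t$ | $\beta_t$ |
|---|---|---|
| register $r$ | $c_\ell+x_t(r)$ | $c_\ell+x_t(r)$ |
| filter $f_{r,C,z}$ | $c_\ell$ | $c_\ell+\varphi_z(x_t)^+$ |
| selector | $0$ | $0$ |
| exit | $-\infty$ | $0$ |
| state of player $i$ in the sink of $z$ | $-\infty$ | $\pi_z(0)_i$ |

We prove that $\alpha_t\le\kappa_t$ and $\lambda_{t+1}\le\beta_t$. Since $\kappa_t\le\lambda_{t+1}$, this gives the claimed equalities.

### B.1 Lower bound

The owner of a selector secures $0$ by moving to the exit. The owner of a register or filter of level $\ell$ secures $c_\ell$ by always moving to a selector. Hence $\alpha_0\le\lambda_1=\kappa_0$.

For the induction step, let $r$ be a register of level $\ell$ owned by $i$, and let $\rho$ be an $\alpha_t$-consistent play from $s=s_{r,C}$. We show that
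$$\mu_i(\rho)\ge c_\ell+\min_{z\in C}\varphi_z(x_t)^+.\tag{2}$$
By (1), this yields $\mathrm{wnego}(\alpha_t)(r)\ge c_\ell+x_{t+1}(r)$, so that $\alpha_t\le\kappa_t$ implies $\alpha_{t+1}\le\kappa_{t+1}$. Note that the right-hand side of (2) is at most $c_\ell+4$.

Suppose first that $\rho$ never moves from a filter to a register. It cannot stay forever among $s$ and its filters, because the owner of $s$ would get $-c_\ell<0$. So it reaches the exit, and $\mu_i(\rho)=c_\ell+4$.

Otherwise, $\rho$ visits a filter of $s$, so $\mu_i(\rho)\ge c_\ell$. It then visits a register of a player $j$ of the other team, so $\mu_j(\rho)>0$. Outside sinks and exits, the weights of $i$ and $j$ sum to zero, so a play that stays there has $\mu_i+\mu_j\le0$. An exit gives $0$ to a whole team. Hence $\rho$ ends in a sink.

Let $m\ge1$ be the number of moves of $\rho$ from a filter to a register. These moves enter nodes of levels $\ell-1,\dots,\ell-m$, and $\rho$ ends in the sink of the last of them.

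- *Case $m=1$.* The play enters a node $z\in C$, visits all its registers and ends in its sink. By (S2), $\mu_i(\rho)\ge c_\ell+\varphi_z(x_t)$. Together with $\mu_i(\rho)\ge c_\ell$, this gives (2).
- *Case $2\le m\le5$.* By (S3), $\mu_i(\rho)$ is within $4$ of $c_{\ell-2}$ or of $c_{\ell-4}$. Both differ from $c_\ell$ by at least $10$. Since $\mu_i(\rho)\ge c_\ell$, we get $\mu_i(\rho)\ge c_\ell+6$.
- *Case $m\ge6$.* The play visits first registers of levels $0$ and $3$, so both captains get at least $30$. But two consecutive bases are never both $30$, so by (S3) one captain gets at most $24$. This case cannot occur.

### B.2 Upper bound

We describe a $\beta_t$-rational profile against a player by *proposals*. Everybody follows a $\beta_t$-consistent play. Whenever that player leaves it, a new $\beta_t$-consistent play is proposed from the state reached. The resulting profile is $\beta_t$-rational, because suffixes of consistent plays are consistent.

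After a deviation inside a sink, we always propose to loop forever on the current state. By (S4), this proposal is consistent, and the deviation gains nothing. We also use the following consistent plays, which exist by (S1).

- From a register $r$ of a node $z$, the play $\rho^r$ goes straight to the hub of $z$ and realizes $\pi_z(y)$, where $y$ lists the values of $x_t$ on the registers of $z$. It gives the owner of $r$ exactly $\beta_t(r)$.
- From a filter $f=f_{r,C,z}$, the play $\rho^f$ goes through the registers of $z$ to its hub and realizes $\pi_z(y)$. Here $y\in[0,1]^{n_z}$ is at least $x_t$ on the registers of $z$, and $\varphi_z(y)=\varphi_z(x_t)^+$. Such a point exists because $\varphi_z(1,\dots,1)\ge0$. This play gives the owner of $f$ exactly $\beta_t(f)$.
- From a selector $s$, the play $\rho^s$ is $s\rho^f$, where $f$ minimizes $\beta_t$ among the filters of $s$. It gives the owner of $s$ a positive payoff.

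We now bound $\mathrm{nego}(\beta_t)$ at each type of state.

*Sink states and exits.* Propose to loop forever. The owner gets the value of $\beta_t$.

*A selector $s$ with exit $e$.* Propose $se^\omega$ from $s$, and $fse^\omega$ from each of its filters $f$. These plays are consistent, since $\beta_t(f)\le c_\ell+4$. The owner of $s$ gets $0$, or gets $-c_\ell$ by deviating forever.

*A filter $f$ with selector $s$.* Propose $\rho^f$, and propose $\rho^s$ after each deviation to $s$. Outside sinks, the owner of $f$ has no other deviation, because the registers on these plays belong to the other team. Deviating to $s$ forever yields $c_\ell$. So from $s$ the owner of $f$ gets at most $c_\ell+\min_{z\in C}\varphi_z(x_t)^+$, and from $f$ at most $\beta_t(f)$.

*A register $r$.* Propose $\rho^r$. Outside the sink, the owner of $r$ can deviate only at $r$, to some selector $s_{r,C}$, since two registers of one node have different owners. From there we continue as in the previous case. By (1) and $x_t\le x_{t+1}$, the payoff is at most $c_\ell+x_{t+1}(r)$.

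Thus $\mathrm{nego}(\beta_t)\le\beta_{t+1}$ everywhere, and $\mathrm{nego}(\beta_t)\le\beta_t$ outside the registers. The second inequality and monotonicity give $\lambda_1\le\beta_0$ outside the registers. From a register, the other players hold its owner to $c_\ell$ by looping on selectors and in sinks, and by moving from a second register to the hub. Hence $\lambda_1\le\beta_0$, and $\lambda_{t+1}\le\beta_t$ follows by induction.

Finally, $\rho^r$ is $\beta_t$-consistent, hence $\kappa_t$-consistent. By Theorem 1 it is a $t$-perfect outcome, and no $t$-perfect outcome from $r$ gives the owner of $r$ less than $\kappa_t(r)$. ∎

## C Proofs of Lemmas 2 to 5

**Proof of Lemma 2.** Insert identity gates so that the inputs form layer $0$, each gate reads the previous layer, the averaging gates lie in odd layers, and the outputs lie in layer $D-1$, with $D$ a multiple of $6$. Each input or gate becomes a node whose level is its layer modulo $6$.

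- For $\min(z,z')$, take $\mathcal C_r=\{\{z,z'\}\}$ and $\varphi(x)=x$.
- For $\max(z,z')$, take $\mathcal C_r=\{\{z\},\{z'\}\}$ and $\varphi(x)=x$.
- A one-variable or averaging gate has one register per argument $z$, with $\mathcal C_r=\{\{z\}\}$. Its function $\varphi$ is the gate itself.
- An input has $\varphi(x)=x$, and its register reads the corresponding output.

Suppose that the input registers hold $y$ at time $t$ and that $F$ is tame on $y$. Then no clipping affects the values computed from $y$. By induction on $a$, for each node $z$ of layer $a$, the number $\varphi_z(x_{t+a})$ is the value of its gate on $y$. The input registers therefore hold $F(y)$ at time $t+D$. ∎

**Proof of Lemma 3.** We first allow the gate $x\mapsto-x$. A configuration has one bit per control state, the coordinate $\mathsf o=0$, and one number per stack. The stack $a_1\dots a_h$, read from the top, is encoded by $s=\sum_j(2a_j+1)4^{-j}\in[0,1)$.

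Then $\mathrm{clip}(4s)$ is the bit "the stack is non-empty", and $\mathrm{clip}(4s-2)$ is the bit "its top is $1$". Pushing $a$ gives $(s+2a+1)/4$, and popping $a$ gives $4s-2a-1$. The constants $0$ and $1$ are available as $\mathsf o$ and $\mathsf o+1$.

Using $\min$, $\max$ and $1-x$, compute for each transition $\tau$ the bit $g_\tau$ that says whether $\tau$ applies, and then the new state bits. The new code of a stack is $\max_\tau\min(g_\tau,\mathrm{op}_\tau(s))$, where $\mathrm{op}_\tau$ is the operation of $\tau$ on that stack. This is correct because the transition that applies contributes the new code, which lies in $[0,1)$, and the others contribute at most $0$. All values lie in $[-4,4]$.

To remove negations, give each coordinate and each gate a twin that holds the opposite value. The twin of a minimum is the maximum of the twins, and conversely. The twin of $ax+b$ applies $ax-b$ to the twin of $x$. A negation just exchanges two twins. ∎

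**Proof of Lemma 4.** Start from $g=y$, and replace $g$ by $|g-h|$ successively for
$$h=2^{m-1},\ 2^{m-2},\ \dots,\ 16,\ 8,\ 8 .$$
After each step, $0\le g\le h$. After the step $h=16$, we also have $g\equiv\pm y\pmod{16}$. The last two steps turn this $g$ into $8-|g-8|=\Delta(y)$.

The circuit maintains the pair $(L,U)=(y-\theta g,\ y+\theta g)$. Initially this pair is $((1-\theta)y,(1+\theta)y)$. We have
$$L+\theta h=y-\theta(g-h),\qquad U-\theta h=y+\theta(g-h).$$
The minimum and the maximum of these two numbers form the next pair. Each $\theta h$ is an integer. Since $|g-h|\le2^{m-1}\le y\le 2^m$, all values lie in $[0,2^{m+1}]$. ∎

**Proof of Lemma 5.** Let $b'=b$ if $b\ge0$, and $b'=b+3^m$ otherwise. Choose $j\in\{0,\dots,3^m-1\}$ with $4^mj\equiv b'\pmod{3^m}$, and proceed as follows.

1. Apply $\frac34x$ a total of $m$ times.
2. Apply $\frac13(x+\frac a2)$ a total of $m$ times, where $a$ runs through the ternary digits of $j$, least significant first. The value is now $4^{-m}x+j\eta$.
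3. Apply $4x-\frac a2$ a total of $m$ times, choosing $a$ each time so that the constant term stays in $[0,\frac12)$. The final constant term is congruent to $4^mj\eta$ modulo $\frac12$, so the value is $x+b'\eta$.
4. If $b<0$, subtract $\frac12$.

Throughout the first three phases, the slope lies in $[0,1]$ and the constant term in $[0,\frac12)$. This gives tameness. ∎

## D Proof of Theorem 3 and of its corollaries

**Proof of Theorem 3.** Take $\Phi$ and $(u_t)$ from Lemma 3. When we add a scalar to a vector, we add it to every coordinate.

*The clock.* Let $m$ be least such that $16(T+1)\le2^{m-1}$, and set $A_t=2^{m-1}+16t+4$. Let $t\le T$, $|x|\le4$ and $y=A_t+x$. Then $y\in[2^{m-1},2^m]$ and $\Delta(y)=4+x$. Therefore
$$y+\Delta(y)-4=A_t+2x,\qquad y-\tfrac12\Delta(y)+2=A_t+\tfrac x2 .$$
Using Lemma 4, replace the doubling and halving gates of $\Phi$ by circuits for these two expressions. The other gates commute with adding $A_t$. The resulting circuit $\Phi'$ satisfies $\Phi'(A_t+u_t)=A_t+u_{t+1}$ for $t\le T$. Define
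$$F(y)=\Phi'(y+A_0+u_0)+(16-A_0-u_0).$$
By induction, $F^t(0)=16t+u_t-u_0$ for $t\le T$. In particular, $F^T(0)_{\mathsf{acc}}=16T+u_T(\mathsf{acc})$.

*The flag.* Add a coordinate whose input is ignored and whose output is $\max(F(y)_{\mathsf{acc}},16T)-16T$. The constant $16T$ is obtained by a multiplication by $0$ followed by a shift. After $T$ iterations, the flag equals $u_T(\mathsf{acc})$. During these iterations all values lie in $[0,2^{m+1}]$. So every shift is by an integer of absolute value at most $2^{m+1}<3^m$.

*Rescaling.* Multiply all shifts by $\eta=1/(2\cdot3^m)$. This multiplies all values by $\eta$, and brings them into $[0,\frac12]$. Now expand each shift by Lemma 5. The resulting circuit is tame during the first $T$ iterations. Each of its one-variable gates satisfies the hypotheses of Lemma 2, and has $\varphi(0),\varphi(1)\in\frac1{12}\mathbb Z$. Lemma 2 gives a unary network whose flag register holds $\eta\,u_T(\mathsf{acc})$ at time $TD$.

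*Amplification.* Append a chain of $6m$ nodes with $\varphi(x)=2x$. The first reads the input node of the flag, and each of the others reads its predecessor. Let $v$ be the register of the last node, which has level $0$, and let $k=TD+6m$. Then
$$x_k(v)=\mathrm{clip}\big(2^{6m-1}\eta\,u_T(\mathsf{acc})\big)=u_T(\mathsf{acc}).$$
The game of this network has two players and weights of the stated form, and Theorem 2 gives the stated values.

Finally, consider a fixed multitape Turing machine that runs for $T'$ steps on a word of length $n$. It is simulated in $O(T'+n)$ steps by a stack machine with $O(n)$ states, which first pushes the word and then uses two stacks per tape. This proves EXPTIME-hardness. ∎

**Proof of Corollary 1.** Membership is Theorem 1. In the game of Theorem 3, some $k$-perfect equilibrium from $v$ gives ○ at most $30$ if and only if the machine does not accept within $T$ steps. Since EXPTIME is closed under complement, the problem is EXPTIME-hard.

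To obtain weights in $\{0,1\}$, replace each edge $e$ by a path of $768$ edges. Give player $i$ the weight $1$ on exactly $12(\pi_i(e)+30)$ of them, and $0$ on the others. Every payoff $\mu$ becomes $(\mu+30)/64$. The new states have a single successor, so strategies and deviations are unaffected. ∎

**Proof of Corollary 2.** Choose a positive rational $\gamma'$ with $\gamma<\gamma'<1$. By the time hierarchy theorem, some language is decidable in time $O(2^n)$ but not in time $O(2^{\gamma'n})$. Theorem 3 reduces it to instances with $|G|=n^{O(1)}$ and $k\le2^nn^{O(1)}$. An algorithm as in the statement would decide that language in time $O(2^{\gamma'n})$, a contradiction. ∎

## E Proof of Theorem 4

We reduce from the acceptance problem for machines with two stacks. Take $\Phi$ and $(u_t)$ from Lemma 3, and add two coordinates that keep the values $1$ and $-1$.

*Removing the constants.* Write $x/2$ as the average of $x$ and $\mathsf o$. Write $x\pm1$ as twice the average of $x$ and the coordinate $\pm1$, and repeat this for larger shifts. Arrange the circuit in $d$ layers, copying $\mathsf o$ through all of them. Now replace each doubling gate by the identity, and each other gate $g$, including identity gates, by the average of $g$ and $\mathsf o$.

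On the input $u_t$, this divides the values of the $a$-th layer by $2^a$. We obtain an averaging circuit $\Theta$ with $\Theta(u_t)=2^{-d}u_{t+1}$. Its only gates are minima, maxima, averages and identities. Hence $\Theta(A+\varepsilon y)=A+\varepsilon\,\Theta(y)$ for all $A\in\mathbb R$ and $\varepsilon>0$.

*The iteration.* Let $y_0=(1+u_0)/8$, whose coordinates lie in $[0,\frac14]$, and define
$$F(y)=\Theta\Big(\frac{y+y_0+1}2\Big)-y_0 .$$
Suppose that $y\ge0$ and $y+y_0\le1$. Then all values inside $\Theta$ lie in $[\frac12,1]$. So $F$ is tame on $y$, and $F(y)$ satisfies the same two inequalities. By induction,
$$F^t(0)=A_t+\varepsilon_tu_t-y_0,$$
where $A_0=\varepsilon_0=\frac18$, $A_{t+1}=(A_t+1)/2$ and $\varepsilon_{t+1}=2^{-d-1}\varepsilon_t$. Since $y_0$ has the same value at $\mathsf{acc}$ and at $\mathsf o$, we get
$$F^t(0)_{\mathsf{acc}}-F^t(0)_{\mathsf o}=\varepsilon_t\,u_t(\mathsf{acc}).\tag{3}$$

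*The network.* Apply the construction of Lemma 2, placing the gates $(y+y_0+1)/2$ in layer $1$ and the gates that subtract $y_0$ in layer $D-1$. We need the contents of the input registers at all times, including those that are not multiples of $D$.

- At time $0$, they hold $0$.
- At a time $t$ with $1\le t\le D-2$, their contents come from the initial zeros in layer $D-t\ge2$. The middle layers map zeros to zeros, and the last layer outputs $-y_0\le0$. So they hold $0$.
- At time $D-1$, their contents come from the initial zeros in the registers of layer $1$. So they hold $F(0)$.

By Lemma 2, at every time the input registers hold some vector $F^t(0)$, and every $t$ occurs.

Let $v$ and $w$ be the input registers of $\mathsf{acc}$ and $\mathsf o$. Both have level $0$, so both belong to ○. By (3), they agree at all times if and only if the machine never accepts. Theorem 2 now gives both statements. ∎

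## F Proof of Theorem 5

A *min-max function* is a map $f:\mathbb R^n\to\mathbb R^n$ whose coordinates are built with $\min$ and $\max$ from finitely many terms $x_j+a$, where $a\in\mathbb R$. Such maps are nonexpansive for the sup norm. The following lemma is known (see [7]). For completeness, we derive it from two classical theorems.

- A piecewise affine nonexpansive map $f$ of $\mathbb R^n$ has vectors $b,\chi$ with $f(b+t\chi)=b+(t+1)\chi$ for all $t\ge0$ [10].
- If $(e_k)$ is a bounded orbit of a map that is nonexpansive for the sup norm, then $(e_{jp})_j$ converges for some $p\ge1$ (see [12] and the references there).

**Lemma 6.** *For every min-max function $f$ and every $x$, there are $\chi$ and $p\ge1$ such that $f^{k+p}(x)=f^k(x)+p\chi$ for all large $k$.*

*Proof.* Take $\chi$ from the first theorem. By nonexpansiveness, $e_k=f^k(x)-k\chi$ is bounded. In the expression for the coordinate $i$ of $e_{k+1}$, the terms that use a coordinate $j$ with $\chi_j\ne\chi_i$ tend to $\pm\infty$. For large $k$ they can be replaced by $\pm\infty$ and simplified away. So $e_{k+1}=g(e_k)$ for large $k$, where $g$ is a min-max function.

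By the second theorem, some subsequence $(e_{k_1+jp})_j$ converges to a fixed point $e^*$ of the min-max function $g^p$. For $e$ close to $e^*$, each coordinate of $g^p(e)-e^*$ is a coordinate of $e-e^*$. Hence the coordinates of $e_{k_1+jp}-e^*$ take finitely many values. They tend to $0$, so they are eventually $0$. ∎

Let $\Gamma$ be the operator with $\xi_{k+1}=\Gamma(\xi_k)$.

*The form of $\Gamma$.* On requirements without the value $-\infty$, each coordinate of $\Gamma(\lambda)$ is a computable expression built with $\min$ and $\max$ from rational constants, terms $\lambda(v)$, and terms $\mathrm{opt}_{P,W,i}(\lambda)$ with $P$ a rational polytope.

For $(\kappa_k)$, this follows from Lemma 1. For $\mathrm{nego}$, it is Lemma 3 of [3]. That lemma expresses $\mathrm{nego}(\lambda)(v)$ as a maximum over the memoryless strategies in a finite graph independent of $\lambda$, of a minimum over the reachable strongly connected components. The value of a component is a constant if it contains a deviation. Otherwise it is $\mathrm{opt}_{P,W,i}(\lambda)$, where $P$ is the cycle polytope of the component and $W$ is its set of memorized states. An entry $+\infty$ of $\lambda$ may be replaced by any number above all the weights, which changes neither side of that formula.

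*The limit.* By compactness of the polytopes, $\Gamma$ commutes with suprema of non-decreasing sequences. So $\xi^*$ is the least fixed point of $\Gamma$ above $\xi_0$. After a case distinction on the infinite coordinates, this is a first-order condition in linear real arithmetic. Hence $\xi^*$ is computable, and its finite values are rational.

The finite values of the $\xi_k$ are bounded by the weights, so the infinite values of $\xi^*$ are reached after finitely many steps. From now on we consider requirements $\lambda\le\xi^*$ with the same infinite coordinates as $\xi^*$. On the other coordinates, we write $\delta=\xi^*-\lambda$ and $\delta_k=\xi^*-\xi_k$.

*Near the limit.* A term $\mathrm{opt}_{P,W,i}$ that is infinite at $\xi^*$ remains infinite for small $\delta$, by compactness. Consider a term that is finite at $\xi^*$. Let $j$ be the other player, and let $h(b)=\min\{y_i\mid y\in P,\ y_j\ge b\}$. This function is non-decreasing, and it is continuous and piecewise affine where it is finite. The set $\{y_i\mid y\in P,\ y_j\ge b\}$ is an interval, so
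$$\mathrm{opt}_{P,W,i}(\lambda)=\max\Big(\min_{y\in P}y_i,\ \max_{v\in W\cap V_i}\lambda(v),\ \max_{v\in W\cap V_j}h(\lambda(v))\Big).$$
This is the only place where we use that there are two players.

For small $\delta$, each entry of this maximum has the form $b-a\,\delta(v)$, with $a\ge0$ and $b$ rational. In the expression for $\Gamma(\lambda)(w)$, the entries with $b\neq\xi^*(w)$ can be replaced by $\pm\infty$ and simplified away. We can thus compute $\varepsilon>0$ and a map $H$ such that $\xi^*-\Gamma(\lambda)=H(\delta)$ whenever $0\le\delta\le\varepsilon$. Each coordinate of $H$ is built with $\min$ and $\max$ from terms $a\,\delta(v)$.

The sequence $(\delta_k)$ is non-increasing and tends to $0$, so its set of zero coordinates is eventually constant. From then on, and once $\delta_k\le\varepsilon$, the logarithms of the other coordinates follow an orbit of a min-max function. Lemma 6 gives $k_0$, $p$ and numbers $q_v$ with $\delta_{k+p}(v)=q_v\delta_k(v)$ for all $k\ge k_0$. We take $q_v=0$ on the zero coordinates. The other $q_v$ are ratios of rationals.

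*Effectiveness.* Enumerate the pairs $(k_0,p)$ such that $\xi_{k_0}$ has the same infinite coordinates as $\xi^*$ and $\delta_{k_0}\le\varepsilon$. For each pair, set $q_v=\delta_{k_0+p}(v)/\delta_{k_0}(v)$, with $0/0=0$. Extend $\delta_{k_0},\dots,\delta_{k_0+p-1}$ to a sequence $(\hat\delta_k)$ by $\hat\delta_{k+p}(v)=q_v\hat\delta_k(v)$, and test whether $\hat\delta_{k+1}=H(\hat\delta_k)$ for all $k\ge k_0$.

On each residue class modulo $p$, this test is an identity between minima and maxima of finitely many non-negative geometric sequences with rational data. The order among those sequences is constant from a computable index on, so the test is effective. A pair that passes the test is correct, and we have shown that some pair passes.

Finally, $\xi_k(v)=\xi_k(w)$ holds for all $k$ if and only if it holds for all $k<k_0+2p$ and $\xi^*(v)=\xi^*(w)$. ∎
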